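# TYPICAL TARGETS AND THE CURSE OF DIMENSIONALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Stinchcombe asserts that consistent, compactly generated two-way cones approximate a dense but shy set of targets at any prescribed rate. We give a necessary and sufficient condition for each half of this assertion, inside an arbitrary closed convex model. The condition for shyness holds with compact generation weakened to a stability property under sums. The condition for denseness keeps compact generation, and shows that denseness can fail for cones that are not nested.

We then make shyness quantitative. For nested two-way cones $C_n$ and a bounded closed convex model, let $w_n$ be the largest distance from a difference of two targets to $C_n+C_n$. If $0<w_n\to0$ and $b>2$, all targets outside a relatively shy set have approximation error at least $w_n/\log^b(1/w_n)$ for every large $n$. The threshold $2$ is exact for the Lipschitz ball in $L^2$. For Besov balls $B^s_{p,p}$ that are compact in $L^2$, the exact threshold is $1+1/\min(p,2)$ when $p<\infty$. When $p=\infty$, it is $3/2$ for series and $2$ for general cones.

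## 1. INTRODUCTION

A nonparametric regression technique uses data on $(Y,X)$, $X\in\mathbb R^d$, to choose an estimate $\hat f_n$ of $f(x)=E(Y|X=x)$ from a subset $C_n$ of a Banach space $V$. However the choice is made,
$$\|\hat f_n-f\|\ \ge\ \operatorname{dist}(f,C_n). \tag{1.1}$$
This paper studies the right side of (1.1), the approximation error.

Theorem 1 of Stinchcombe's *Causal efficacy and the curse of dimensionality*, cited below as [S], concerns consistent techniques whose $C_n$ are compactly generated two-way cones. It asserts that, for every $r_n\to0$, the targets with approximation error $O(r_n)$ are dense and shy in $V$. On this view, the Lipschitz functions behind the rates of Stone (1982) are one non-generic dense class among many.

Shyness in $V$ cannot rank such classes, because every compact set is shy in $V$. We ask which rates are typical *inside* a closed convex model $K\subset V$. The choice $K=V$ is the setting of [S].

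Theorem 1 determines when each half of the assertion in [S] holds in $K$. Its shyness half needs only a stability property under sums, which admits projection pursuit and networks with unrestricted weights. Its denseness half, for compactly generated cones, shows that the assertion needs a correction when the cones are not nested.

Theorem 2 also covers models, such as the Lipschitz ball, in which some rate is attained by every target. For bounded $K$, put
$$w_n=\sup_{f,g\in K}\operatorname{dist}(f-g,\;C_n+C_n). \tag{1.2}$$
When $K$ is symmetric, $w_n/2$ is the worst case error of $n$ terms of a series, or of $2n$ units of a single hidden layer network.

> For any nested two-way cones and any bounded closed convex model with $0<w_n\to0$, and for any $b>2$, almost every target in the model has error at least $w_n/\log^b(1/w_n)$ at every large $n$.

For symmetric models, the exponent improves with the type of the model and, for series, with the cotype of its dual. Theorem 3 shows that these exponents are exact for Besov balls, and that $2$ is exact for general cones on the Lipschitz ball.

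The closest earlier results are the following.

- Stinchcombe (2001, Lemma 1) proves shyness in $V$ for approximately flat sets.
- Almira and Oikhberg (2012a, b) treat nested cones closed under addition. They characterize when every rate is missed by *some* target in $V$, or in a subspace. Theorem 1 upgrades "some" to "almost every," and does so in every convex model.
- Augé (2012) proves that almost every orbit of an operator is close to its worst case size *infinitely often*. Theorem 2(a) is a nonlinear analogue.
- Fraysse (2009) finds the prevalent rates of certain classical estimators on Besov spaces.
- Grohs, Klotz and Voigtlaender (2023) and Matt, Riegler and Voigtlaender (2026) construct measures under which beating the optimal power of $n$ with quantized approximants is a null event.

Theorem 2(b) differs from the last three in giving a bound at all large $n$, to within a power of a logarithm, with no restriction on the complexity of the cones.

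Section 2 develops the measure theoretic tool and illustrates it with linear regression. Section 3 proves the theorems, and §4 applies them to familiar techniques. Section 5 takes up three questions raised in [S], and §6 concludes.

## 2. THIN SETS OF TARGETS

Throughout, $V$ is a real, separable, infinite dimensional Banach space with closed unit ball $U$. A *model* is a non-empty closed convex $K\subset V$, and it is *symmetric* if $K=-K$. We write $[S_k\text{ i.o.}]$ for the points in infinitely many $S_k$, and $[S_k\text{ a.a.}]$ for the points in all but finitely many. The letter $c$ denotes positive constants that may change from line to line.

### 2.a. Shyness Inside a Model

The following notion is due to Anderson and Zame (2001). For $K=V$, it gives the Haar null sets of Christensen (1972) and Hunt, Sauer and Yorke (1992).

**Definition 1.** A Borel set $S\subset V$ is **shy in** $K$ if, for every $f_0\in K$ and $\delta>0$, some compactly supported probability on $f_0+\delta\big((K-f_0)\cap U\big)$ vanishes on every translate of $S\cap K$. A property holds for **almost every** target in $K$ if it holds outside such a set.

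Two consequences will be used.

**(S1)** Suppose that a compactly supported probability $\eta$ on $K$ satisfies $\eta\{g:f+tg\in S\}=0$ for all $f\in V$ and $t>0$. Then $S$ is shy in $K$: use the law of $f_0+t(g-f_0)$ for small $t$.

**(S2)** Suppose that $K$ is symmetric and that every probability on $K/2$ gives positive mass to some translate of $S\cap K$. Then $S$ is not shy in $K$.

### 2.b. A Borel–Cantelli Lemma

**Definition 2.** Let $B$ be a bounded model and $\tau>0$. A Borel set $S$ has **thickness at most** $\tau$ in $B$ if some compactly supported probability $\mu$ on $B$ satisfies
$$\mu\{g:f+tg\in S\}\le\tau/t\qquad\text{for all } f\in V,\ t>0 .$$
It is **$\tau$-thin** in $B$ if there is a $v\in B-B$ such that $\{t:f+tv\in S\}$ has Lebesgue measure at most $\tau$ for every $f\in V$.

A $\tau$-thin set has thickness at most $\tau$: take $\mu$ uniform on a segment of $B$ whose endpoints differ by $v$. The next proof uses infinite convolution, a standard device since Christensen (1972).

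**Lemma 1.** *Let $B\subset K$ be models, with $B$ bounded. If $S_k$ has thickness at most $\tau_k$ in $B$ and $\sum_k\sqrt{\tau_k}<\infty$, then $[S_k\text{ i.o.}]$ is shy in $K$.*

*Proof:* Put $\Sigma=\sum_k\sqrt{\tau_k}$ and $\delta_k=\sqrt{\tau_k}/\Sigma$. Draw $g_k$ independently from the measures in Definition 2, and let $g=\sum_k\delta_kg_k\in K$. The law of $g$ is carried by a continuous image of a product of compact sets. Conditioning on $(g_j)_{j\ne k}$ gives
$$\Pr(f+tg\in S_k)\le\frac{\tau_k}{t\delta_k}=\frac{\Sigma\sqrt{\tau_k}}t .$$
This is summable, so the Borel–Cantelli lemma and (S1) apply. ∎

### 2.c. Negligible Regressors Under Bounded Efficacy

The plank theorem of Ball (1991) produces *one* point outside a family of slabs of small total width. Genericity costs more, and the square root in Lemma 1 is exactly right.

**Example 1.** Consider the linear targets $\sum_a\beta_aX_a$ with orthonormal regressors, so that $V=\ell_2$. The bounded efficacy model is $K=\{\beta:\sum_a|\beta_a|\le1\}$. For $\tau_a>0$, the set
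$$S=\{\beta:|\beta_a|\le\tau_a\text{ for infinitely many }a\}$$
is shy in $K$ if and only if $\sum_a\sqrt{\tau_a}<\infty$.

*Proof:* The $a$'th slab is $\tau_a$-thin, so Lemma 1 gives one direction. Suppose that the sum diverges, and let $\mu$ be a probability on $K/2$. Put
$$\delta_a=2\int|\beta_a|\,d\mu+2^{-a},\qquad \pi_a=\min\{1,\tau_a/(2\delta_a)\}.$$
Since $\sum\delta_a<\infty$, the Cauchy–Schwarz inequality forces $\sum\pi_a=\infty$. Also $\mu(|\beta_a|\le\delta_a)\ge1/2$. Hence $\sum_a\pi_a1\{|\beta_a|\le\delta_a\}$ has infinite integral over every set of measure at least $3/4$, so it is infinite with positive probability.

Choose $a_0$ with $\sum_{a\ge a_0}\delta_a\le1/2$. Let the $\xi_a$ be independent and uniform on $[-\delta_a,\delta_a]$ for $a\ge a_0$, and zero otherwise. If $a\ge a_0$ and $|\beta_a|\le\delta_a$, then $\Pr(|\beta_a+\xi_a|\le\tau_a)\ge\pi_a$. By the second Borel–Cantelli lemma and Fubini's theorem, some value of $\xi$ has $\mu\{\beta:\beta+\xi\in S\cap K\}>0$. Apply (S2). ∎

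### 2.d. Rounder Models

In a rounder model, independent perturbations partly cancel, which leaves room for larger ones. A seminorm $N$ has *type* $p\in(1,2]$, respectively *cotype* $q\in[2,\infty)$, if there is a constant $T$ such that, for all finite families $(v_k)$,
$$E\,N\Big(\sum\sigma_kv_k\Big)\le T\Big(\sum N(v_k)^p\Big)^{1/p},\quad\text{respectively}\quad \Big(\sum N(v_k)^q\Big)^{1/q}\le T\,E\,N\Big(\sum\sigma_kv_k\Big).$$
Here the $\sigma_k$ are independent random signs.

We use a consequence of Pisier's (1980) bound on the Rademacher projection (see Milman and Schechtman 1986, §§9 and 14). If $\dim Z\le m$ and $1/p+1/q=1$, then the type $p$ constant of the normed space $Z$ is at most $c\log(1+m)$ times the cotype $q$ constant of $Z^*$.

A bounded symmetric model has a gauge $\|\cdot\|_K$ on its span, and a support function $h(a)=\sup_{f\in K}a(f)$ on $V^*$.

**Lemma 2.** *Let $K$ be a bounded symmetric model, let $S_1,\dots,S_m$ be Borel sets, and let $1/p+1/q=1$.*

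*(a) If $\|\cdot\|_K$ has type $p$ and each $S_k$ is $\tau$-thin in $K$, then $\bigcup_kS_k$ has thickness at most $c\,m^{1+1/p}\tau$.*

*(b) If $h$ has cotype $q$ and $S_k\subset\{f:|a_k(f)|\le\tau\}$ with $a_k\in V^*$, $h(a_k)=1$, then $\bigcup_kS_k$ has thickness at most $c\,m^{1+1/p}\log(1+m)\,\tau$.*

*The constants depend only on $K$ and $p$.*

*Proof:* Let $W_1,\dots,W_m$ be independent and uniform on $[-1,1]$.

(a) Let $v_k\in2K$ be a direction in which $S_k$ is thin, and put $\zeta=\sum W_kv_k$. By type and Markov's inequality, $\Pr(\|\zeta\|_K\le R)\ge1/2$ with $R=cm^{1/p}$. Let $\mu$ be the law of $\zeta/R$ given this event. Integrating first over $W_k$ gives $\Pr(f+t\zeta/R\in S_k)\le R\tau/(2t)$. Conditioning at most doubles this bound. Now sum over $k$.

(b) Let $Qf=(a_k(f))_{k\le m}$, and norm $Z=\operatorname{sp}Q(K)$ by the gauge of $Q(K)$. The functional with coefficients $(t_k)$ has norm $h(\sum t_ka_k)$ on $Z$. So $Z^*$ inherits the cotype constant of $h$, and $Z$ has type $p$ constant at most $c\log(1+m)$.

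Choose $z_k\in Z$ of norm at most $1$ with $k$'th coordinate $1$, and put $\zeta=\sum W_kz_k$. Then $\Pr(\|\zeta\|_Z\le R/2)\ge1/2$ with $R=cm^{1/p}\log(1+m)$. Given this event, each coordinate of $\zeta/R$ has density at most $R$.

The ball of radius $1/2$ in $Z$ is a compact subset of the interior of $Q(K)$, so it lies in the image of a polytope contained in $K$. Lift the conditional law of $\zeta/R$ to that polytope by a Borel right inverse of $Q$. The lifted measure satisfies $\mu\{g:f+tg\in S_k\}\le2R\tau/t$. Sum over $k$. ∎

## 3. RATES INSIDE A MODEL

### 3.a. Targets and Estimators

A *two-way cone* is a non-empty set $C$ with $C=\mathbb R\cdot C$. It is *compactly generated* if $C=\mathbb R\cdot E$ for a compact $E$ not containing $0$. In that case $C$ is closed and $C\cap U$ is compact.

A *technique* is a sequence $(C_n)$ of two-way cones. A *rate* is a sequence $r$ of positive numbers tending to $0$. As in [S], the *approximable* and the *accumulatable* targets are
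$$\mathcal T(r)=\Big\{f:\limsup_n\frac{\operatorname{dist}(f,C_n)}{r_n}<\infty\Big\}\ \subset\ \mathcal A(r)=\Big\{f:\liminf_n\frac{\operatorname{dist}(f,C_n)}{r_n}<\infty\Big\}.$$
Both are Borel sets.

Random cones that do not depend on the target are treated one realization at a time. If the data select among finitely many such cones, as in cross-validation, the lower bounds can be applied to their union.

### 3.b. Geometry

For bounded $B$, write $e_n(B)=\sup_{f\in B}\operatorname{dist}(f,C_n)$. Call $B$ *uniformly approximable* if $e_n(B)\to0$.

**Definition 3.** A technique is **consistent** if $\operatorname{dist}(f,C_n)\to0$ for every $f\in V$. It is **stable** if it is consistent and $(C_i\cap U)+(C_j\cap U)$ is uniformly approximable for all $i,j$.

Stability covers two classes of techniques.

1. *Consistent, compactly generated cones, nested or not.* The functions $\operatorname{dist}(\cdot,C_n)$ are 1-Lipschitz, so they converge to $0$ uniformly on compact sets. Here the uniformly approximable sets are exactly the totally bounded ones.
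2. *Consistent nested cones for which each $C_n+C_n$ lies in some $C_{n'}$.* These need no compactness.

**Lemma 3.** *For a stable technique, the uniformly approximable sets are closed under scalar multiples, finite unions and finite sums.*

*Proof:* Only sums need an argument. Given $\epsilon>0$, choose $i$ with $e_i(B),e_i(B')<\epsilon$. Then $B+B'$ lies within $2\epsilon$ of a multiple of $(C_i\cap U)+(C_i\cap U)$. Hence $\limsup_ne_n(B+B')\le2\epsilon$. ∎

### 3.c. Results

**Lemma 4.** *If the technique is stable and some bounded subset of the model $K$ is not uniformly approximable, then $\mathcal A(r)$ is shy in $K$ for every rate $r$.*

*Proof:* Take $B=K\cap RU$ with $R$ so large that $\theta=\limsup_ne_n(B)>0$, and fix $v_0\in B$. Choose $n_1<n_2<\cdots$ with $r_n\le4^{-k}$ for $n\ge n_k$. Put
$$D_k=\bigcup_{n<n_{k+1}}(C_n\cap kU),\qquad S_k=\{f:\operatorname{dist}(f,D_k)\le2^{-k}\},\qquad\tau_k=2^{2-k}/\theta .$$
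If $\operatorname{dist}(f,C_n)\le Mr_n$ with $n_k\le n<n_{k+1}$, and $k$ is large relative to $M$ and $\|f\|$, then $f\in S_k$. Thus $\mathcal A(r)\subset[S_k\text{ i.o.}]$.

By Lemma 3, $v_0+\tau_k^{-1}(D_k+D_k)$ is uniformly approximable. So some point $v_0+v$ of $B$ is more than $\theta/2$ away from it, that is,
$$\operatorname{dist}(\tau_kv,\,D_k+D_k)>2^{1-k}.$$
The set $D_k+D_k$ is closed under multiplication by scalars in $[-1,1]$. The same inequality therefore holds for $tv$ whenever $|t|\ge\tau_k$.

The difference of two points of $S_k$ is within $2^{1-k}$ of $D_k-D_k=D_k+D_k$. Hence $S_k$ is $\tau_k$-thin in $B$, and Lemma 1 applies. ∎

**Lemma 5.** *If the $C_n$ are compactly generated and $K$ is a model, there is a rate $r$ for which $\mathcal T(r)\cap K$ lies in the closure of $K\cap[C_n\text{ a.a.}]$.*

*Proof:* Put $K_m=K\cap\bigcap_{n\ge m}C_n$. We claim that there is a $\gamma_m>0$ such that every $f\in K\cap mU$ with $\sup_{n\ge m}\operatorname{dist}(f,C_n)\le\gamma_m$ is within $1/m$ of a point of $K_m$.

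If not, there are counterexamples $f_i$ for which the supremum tends to $0$. They are bounded and approach $C_m$, so a subsequence converges. Its limit lies in $K_m$, a contradiction.

Let $r_n=\min(\gamma_1,\dots,\gamma_n)/n$. Each $f\in\mathcal T(r)\cap K$ satisfies the hypothesis of the claim for all large $m$. ∎

These lemmas settle both halves of Theorem 1 of [S].

**Theorem 1.** *Let $K$ be any model.*

*(a) For a stable technique, exactly one of the following holds.*

- *Every bounded subset of $K$ is uniformly approximable, and $K\subset\mathcal T(r)$ for some rate $r$.*
- *For every rate $r$, both $\mathcal T(r)$ and $\mathcal A(r)$ are shy in $K$.*

*For consistent, compactly generated cones, the second case holds if and only if some bounded subset of $K$ is not totally bounded.*

*(b) For compactly generated cones, $\mathcal T(r)\cap K$ is dense in $K$ for every rate $r$ if and only if $K\cap[C_n\text{ a.a.}]$ is dense in $K$.*

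*Proof:* (a) If every bounded subset of $K$ is uniformly approximable, take $r_n=e_n(K\cap R_nU)+1/n$ with $R_n\uparrow\infty$ slowly enough. Otherwise apply Lemma 4. The cases exclude each other because $K$ is not shy in itself.

(b) Combine Lemma 5 with the inclusion $[C_n\text{ a.a.}]\subset\mathcal T(r)$. ∎

The first case of (a) includes every compact model. There the question is how close a typical target comes to the worst one. Recall $w_n$ from (1.2).

**Lemma 6.** *Let $K$ be a bounded model, $w_n>0$ and $\rho>0$. Then $S=\{f:\operatorname{dist}(f,C_n)\le\rho\}$ is $(4\rho/w_n)$-thin in $K$. If $K$ is symmetric and $C_n$ is a subspace, then also $S\subset\{f:|a(f)|\le4\rho/w_n\}$ for some $a\in V^*$ with $h(a)=1$.*

*Proof:* Choose $v\in K-K$ at distance at least $w_n/2$ from the two-way cone $C_n+C_n=C_n-C_n$. If $f+tv$ and $f+t'v$ both lie in $S$, then $|t-t'|\,w_n/2\le2\rho$.

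In the second case $v/2\in K$. The Hahn–Banach theorem gives a functional $a_0$ of norm one that vanishes on $C_n$ and has $h(a_0)\ge w_n/4$. Take $a=a_0/h(a_0)$. ∎

**Theorem 2.** *Let $K$ be a bounded model, and let $C_1\subset C_2\subset\cdots$ be arbitrary two-way cones.*

*(a) If $w_n\ne O(r_n)$, then $\mathcal T(r)$ is shy in $K$.*

*(b) Let $0<u_n\le w_n$ and $u_n\to0$. Then*
$$\frac{\operatorname{dist}(f,C_n)}{u_n/\log^b(1/u_n)}\longrightarrow\infty\qquad\text{for almost every }f\in K \tag{3.1}$$
*in each of the following cases:*

1. *$b>2$;*
2. *$K$ is symmetric, $\|\cdot\|_K$ has type $p$, and $b>1+1/p$;*
3. *$K$ is symmetric, $h$ has cotype $q$, the $C_n$ are subspaces, and $b>2-1/q$.*

*Proof:* (a) Choose $n_k\uparrow\infty$ with $r_{n_k}\le4^{-k}w_{n_k}$, and put $S_k=\{f:\operatorname{dist}(f,C_{n_k})\le2^{-k}w_{n_k}\}$. Then $\mathcal T(r)\subset[S_k\text{ i.o.}]$, and $S_k$ is $2^{2-k}$-thin by Lemma 6. Apply Lemma 1.

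(b) Fix $b'<b$ still above the relevant threshold. For large $k$, let $n_k$ be the last $n$ with $u_n>e^{-k-1}$, and put
$$S_k=\{f:\operatorname{dist}(f,C_{n_k})\le e^{-k}k^{-b'}\}.$$
If $e^{-k-1}<u_n\le e^{-k}$, then $C_n\subset C_{n_k}$ and the denominator in (3.1) is at most $e^{-k}k^{-b}$. So (3.1) holds outside $[S_k\text{ i.o.}]$.

By Lemma 6, $S_k$ is $4ek^{-b'}$-thin. In case 1, Lemma 1 finishes the proof.

In the other cases, let $S'_l$ be the union of the $S_k$ with $2^l\le k<2^{l+1}$. In case 3, put $1/p=1-1/q$. By Lemmas 6 and 2, $S'_l$ has thickness at most $c\,l\,2^{l(1+1/p-b')}$. These bounds decay geometrically, so Lemma 1 applies to $[S'_l\text{ i.o.}]=[S_k\text{ i.o.}]$. ∎

For subspaces and symmetric $K$ we have $w_n=2e_n(K)$, and part (a) becomes a zero–one law. If $e_n(K)=O(r_n)$, then $\mathcal T(r)$ contains $K$. Otherwise it is shy in $K$.

### 3.d. Exact Exponents

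A *series* is a consistent nested sequence of subspaces with $\dim C_n=n$.

**Definition 4.** Let $K$ be a compact symmetric model. The **critical exponent** $b_{\rm cones}(K)$ is the infimum of the $b>0$ such that (3.1) holds, with $u_n=w_n$, for all consistent, nested, compactly generated cones with $0<w_n\to0$. The exponent $b_{\rm series}(K)$ is defined in the same way using only series.

Lower bounds come from reproducing Example 1 inside $K$. Write $B_p^m$ for the unit ball of $\ell_p^m$.

**Definition 5.** Let $1\le p\le2$. A compact symmetric model $K$ has **$\ell_p$-charts** if there is an $L\ge1$ such that, for infinitely many $m$, there are a map $P:V\to\mathbb R^m$ and a Borel map $x:B^m_p\to K$ satisfying:

1. $P(tf)=tP(f)$ for all real $t$, and $\|P(f)-P(g)\|_p\le L^m\|f-g\|$;
2. $\|P(f)\|_p\le L$ for $f\in K$;
3. $P(f+x(u))=P(f)+u$ for $f\in V$ and $u\in B^m_p$.

The charts are **linear** if the maps $P$ are linear.

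**Lemma 7.** *If $K$ has $\ell_p$-charts, then $b_{\rm cones}(K)\ge1+1/p$. If they are linear, then $b_{\rm series}(K)\ge1+1/p$.*

*Proof:* Fix $0<b<1+1/p$. Choose charts $(P_l,x_l)$, $l\ge1$, of dimensions $m_l$, with $m_1$ large and $m_{l+1}\ge m_l^2$. List the coordinates of $P_1,P_2,\dots$ in order as $a_1,a_2,\dots$. If $a_i$ is the $j$'th coordinate of $P_l$, put
$$m(i)=m_l,\qquad\lambda_i=m_l^{-3(m_l+j)},$$
and let $v_i\in K$ be the image of the $j$'th unit vector under $x_l$. For large $m_1$,
$$\lambda_{i+1}\le m(i)^{-3}\lambda_i,\qquad\sum_i\lambda_i\operatorname{Lip}(a_i)\le\tfrac12. \tag{3.2}$$

*Step 1: functionals that nearly vanish on $K$.* Add a null sequence to $K$ to obtain a compact set $K'$ with $\mathbb R\cdot K'$ dense in $V$. We construct $y_i\in V$ and $z_i\in V^*$ with
$$\|y_i\|=1,\qquad\|z_i\|\le3,\qquad z_i(y_j)=\delta_{ij},\qquad|z_i|\le\lambda_{i+1}\text{ on }K'.$$

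At stage $i$, let $F$ be the span of $y_1,\dots,y_{i-1}$ and a finite $(\lambda_{i+1}/3)$-net of $K'$. By Riesz's lemma, the unit sphere of $\bigcap_{j<i}\ker z_j$ contains an infinite 1-separated set. Since $F$ is finite dimensional, one of its points, $y_i$, is at least $1/3$ away from $F$. The Hahn–Banach theorem gives $z_i$ of norm at most $3$ that vanishes on $F$ and has $z_i(y_i)=1$.

*Step 2: the cones.* Put $\psi_i=z_i+\lambda_ia_i$ and
$$M_i=\{f:\psi_j(f)=0\text{ for all }j\ge i\}.$$
These are nested two-way cones, and they are subspaces if the charts are linear.

Fix $f\in K'$. By (3.2), the map
$$(t_j)_{j\ge i}\longmapsto\Big(-z_j(f)-\lambda_ja_j\big(f+\textstyle\sum_{k\ge i}t_ky_k\big)\Big)_{j\ge i}$$
is a $\frac12$-contraction of $\ell_1$ that sends $0$ to $(-\psi_j(f))_{j\ge i}$. Its fixed point satisfies $f+\sum t_ky_k\in M_i$. Therefore
$$\operatorname{dist}(f,M_i)\le2\sum_{j\ge i}|\psi_j(f)|, \tag{3.3}$$
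and the right side tends to $0$.

By compactness, there is a finite $G_i\subset M_i$ with $\operatorname{dist}(f,G_i)\le\operatorname{dist}(f,M_i)+\lambda_{i+1}$ on $K'$. Let $C_i=\mathbb R\cdot(G_1\cup\dots\cup G_i)$, or the span of this set in the linear case. These cones are nested, compactly generated and consistent, and $C_i\subset M_i$. By (3.2), (3.3) and property 2 of the charts,
$$\operatorname{dist}(f,C_i)\le c\,\lambda_i\big(|a_i(f)|+m(i)^{-3}\big)\qquad(f\in K). \tag{3.4}$$

For $g,g'\in M_i$, property 3 gives
$$\psi_i(g'+v_i)-\psi_i(g)=z_i(v_i)+\lambda_i\ge\lambda_i/2 .$$
Since $\psi_i$ is 4-Lipschitz, $v_i$ is at least $\lambda_i/8$ away from $C_i-C_i$. Together with (3.4), this yields
$$\lambda_i/8\le w_i\le2e_i(K)\le c\lambda_i .$$

Put $r_i=w_i/\log^b(1/w_i)$ for large $i$, and $\epsilon_l=(m_l\log m_l)^{-b}$. When $m(i)=m_l$ is large, we have $r_i\ge c\lambda_i\epsilon_l$ and $m_l^{-3}\le\epsilon_l$. By (3.4), a target $f\in K$ belongs to $\mathcal A(r)$ if, for infinitely many $l$,
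$$\text{some coordinate of }P_l(f)\text{ lies in }[-\epsilon_l,\epsilon_l]. \tag{3.5}$$

*Step 3: a random translation.* Put $\delta_l=L(2/m_l)^{1/p}$. Let $W^l\in\mathbb R^{m_l}$ be independent random vectors with independent coordinates. Each coordinate is uniform on $[-\delta_l,\delta_l]$ with probability $8^{-l}$, and is zero otherwise. Then $E\|W^l\|_p^p\le2L^p8^{-l}$. Since $p\le2$, Markov's inequality gives $\Pr(\|W^l\|_p>2^{-l-1})\to0$.

Set $\xi_l=2^{-l-1}x_l(2^{l+1}W^l)$ if $\|W^l\|_p\le2^{-l-1}$, and $\xi_l=0$ otherwise. Then $\xi=\sum_l\xi_l\in K/2$.

Fix $g\in K/2$. The point $f'=g+\xi-\xi_l$ lies in $K$ and is independent of $W^l$. By property 2, at least half of the coordinates of $P_l(f')$ lie in $[-\delta_l,\delta_l]$. By properties 1 and 3, $P_l(g+\xi)=P_l(f')+W^l$ whenever $\|W^l\|_p\le2^{-l-1}$. So (3.5) fails for $f=g+\xi$ with probability at most
$$\exp\Big(-\frac{m_l}{2}\,8^{-l}\min\Big\{1,\frac{\epsilon_l}{2\delta_l}\Big\}\Big)+o(1).$$
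This tends to $0$, because $m_l\epsilon_l/\delta_l$ eventually exceeds a positive power of $m_l$, and $m_l$ grows at least doubly exponentially.

By Fatou's lemma, (3.5) holds infinitely often with probability one. Thus $g+\xi\in\mathcal A(r)\cap K$ almost surely. By Fubini's theorem, every probability on $K/2$ gives full mass to some translate of $\mathcal A(r)\cap K$. By (S2), (3.1) fails.

In the linear case, delete repetitions and insert intermediate subspaces to obtain a series. Since $r_i$ depends only on the subspace $C_i$, the accumulatable set can only grow. ∎

Say that $K$ has *polynomial size* if there are linear maps $Q_N:V\to\mathbb R^N$, $N\ge1$, with norms bounded by a polynomial in $N$ and with $Q_N(K)\supset B_1^N$.

**Lemma 8.** *Let $K$ be a compact symmetric model of polynomial size.*

*(a) $K$ has linear $\ell_2$-charts.*

*(b) Suppose in addition that $B_p^N\subset Q_N(K)\subset cB_p^N$ for all $N$. If $p\le2$, then $K$ has linear $\ell_p$-charts. If $p=\infty$, then $K$ has $\ell_1$-charts.*

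*Proof:* A continuous surjection between compact metric spaces has a Borel right inverse. This supplies the maps $x$ below.

(a) The dual form of Dvoretzky's theorem (Milman and Schechtman 1986) says that every symmetric convex body in $\mathbb R^N$ has a linear image lying between $B_2^m$ and $2B_2^m$, with $m\ge c\log N$. Let $\Lambda$ be such a linear map for $Q_N(K)$. It sends $B_1^N$ into $2B_2^m$. So $P=\Lambda Q_N$ has norm polynomial in $N$, hence at most $L^m$.

(b) If $p\le2$, take $P=Q_N$. Now let $p=\infty$ and $N=2^m$. Identify $\mathbb R^N$ with the functions on $\{-1,1\}^m$, under the uniform probability. Put $Ju=\sum_ku_k\sigma_k$, so that $\|Ju\|_\infty=\|u\|_1$ and $\|Ju\|_{L^2}=\|u\|_2$. Define
$$\Phi(y)=\|y\|^2_{L^{2m}}+\|y\|^2_{L^2},\qquad\Pi(y)=\arg\min_u\Phi(y-Ju).$$
The minimizer is unique, $\Pi(ty)=t\Pi(y)$, and $\Pi(y+Ju)=\Pi(y)+u$. From $\frac12\|y\|_\infty^2\le\Phi(y)\le2\|y\|_\infty^2$ we get $\|y-J\Pi(y)\|_\infty\le2\|y\|_\infty$. Hence $\|\Pi(y)\|_1\le3\|y\|_\infty$.

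To bound the Lipschitz constant of $\Pi$, put $u=\Pi(y)$, $u'=\Pi(y')$ and $e=J(u'-u)$. The derivative of $\Phi$ in the direction $e$ vanishes at $y-Ju$ and at $y'-Ju'$. Therefore
$$\begin{aligned}
2\|e\|_{L^2}^2&\le\big(\nabla\Phi(y-Ju)-\nabla\Phi(y-Ju')\big)[e]\\
&=\big(\nabla\Phi(y'-Ju')-\nabla\Phi(y-Ju')\big)[e]\ \le\ 4m\,\|y-y'\|_\infty\|e\|_\infty .
\end{aligned}$$
The first inequality is strong convexity. The last uses the standard fact that, for $t\ge2$, the gradient of $\|\cdot\|_{L^t}^2$ is $2(t-1)$-Lipschitz from $L^t$ to its dual.

Since $\|e\|_\infty^2\le m\|e\|^2_{L^2}$, we obtain $\|u-u'\|_1\le2m^2\|y-y'\|_\infty$. Take $P=\Pi\circ Q_N$, and choose $x(u)\in K$ with $Q_Nx(u)=Ju$. ∎

We apply this to two families in $V=L^2([-1,1]^d)$.

*Besov balls.* Let $(\phi_i)$ be an orthonormal basis, $1\le p\le\infty$, and $s/d>\max(0,1/p-1/2)$. The set
$$K_{s,p}=\Big\{\sum_i\theta_i\phi_i:\ \big\|(i^{s/d+1/2-1/p}\theta_i)_i\big\|_p\le1\Big\}$$
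is compact. For a sufficiently regular wavelet basis in its natural order, it is the unit ball of $B^s_{p,p}$ in an equivalent norm. This is a Sobolev ball for $p=2$ and a Hölder–Zygmund ball for $p=\infty$. The first $N$ weighted coefficients define a map $Q_N$ with $Q_N(K_{s,p})=B_p^N$.

*The Lipschitz ball.* Let $K_{\rm Lip}=\{f:\|f\|_\infty+\operatorname{Lip}(f)\le1\}$. Place $L^2$-normalized copies $\chi_1,\dots,\chi_N$ of a smooth, mean zero bump on disjoint cubes with side of order $N^{-1/d}$. There are constants $c_0,c_1>0$, depending on $d$, such that
$$c_0N^{-\frac1d-\frac12}\sum_iu_i\chi_i\in K_{\rm Lip}\ \ (\|u\|_\infty\le1),\qquad|\langle f,\chi_i\rangle|\le c_1N^{-\frac1d-\frac12}\ \ (f\in K_{\rm Lip}). \tag{3.6}$$
So the rescaled coefficients $\langle f,\chi_i\rangle$ satisfy Lemma 8(b) with $p=\infty$.

**Theorem 3.** *Every compact symmetric model of polynomial size satisfies*
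$$3/2\le b_{\rm series}\le b_{\rm cones}\le2 .$$
*For the Lipschitz ball, $b_{\rm cones}=2$. For the Besov balls $K_{s,p}$, the exponents are:*

| | $1\le p\le2$ | $2\le p<\infty$ | $p=\infty$ |
|---|---|---|---|
| $b_{\rm series}$ | $1+1/p$ | $3/2$ | $3/2$ |
| $b_{\rm cones}$ | $1+1/p$ | $3/2$ | $2$ |

*Proof:* The lower bounds follow from Lemmas 7 and 8. The upper bounds follow from Theorem 2(b), whose first case gives the bound $2$. The gauge of $K_{s,p}$ is a weighted $\ell_p$ norm, which has type $\min(p,2)$ for $1<p<\infty$. The support function of $K_{s,\infty}$ is a weighted $\ell_1$ norm, which has cotype $2$. ∎

## 4. EXAMPLES

### 4.a. Series estimators

Take any series in $L^2([-1,1]^d)$, and use (3.6) with $N=2n$. Random signs give
$$E\operatorname{dist}\Big(\sum_i\sigma_i\chi_i,\,C_n\Big)^2\ge N-n=n,$$
so $e_n(K_{\rm Lip})\ge cn^{-1/d}$. By Theorem 2, for $b>2$, almost every $f\in K_{\rm Lip}$ satisfies
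$$\operatorname{dist}(f,C_n)\ge n^{-1/d}(\log n)^{-b}\quad\text{for all large }n. \tag{4.1}$$

A bound on causal efficacy does not change this. Let $K_{\rm eff}$ consist of the $f\in K_{\rm Lip}$ whose monotonic total variation norm, as defined in [S] but using paths in the cube, is at most $1$. Such paths have length at most $2d$, so $K_{\rm eff}\supset K_{\rm Lip}/(2d)$. Hence (4.1) also holds for almost every $f\in K_{\rm eff}$.

### 4.b. Locally weighted estimators

In $L^2[0,1]$, let $C_n$ be the step functions on $n$ equal bins, as used by the regressogram. These cones are consistent and compactly generated, but $C_n\cap C_{n+1}$ contains only constants. By Lemma 5, there is a rate for which $\mathcal T(r)$ contains only constants. This is an instance of saturation (see DeVore and Lorentz 1993). It shows that Lemma 3 and the denseness claim in Theorem 1 of [S] fail as stated.

Those claims are correct for nested cones. They are also correct for every consistent technique if $\mathcal T(r)$ is replaced by $\mathcal A(r)$. Indeed, each set $\bigcup_{n\ge m}\{f:\operatorname{dist}(f,C_n)<r_n\}$ is open and dense, so $\mathcal A(r)$ is residual in $V$.

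### 4.c. Neural networks and projection pursuit

Network cones need not be compactly generated. Two threshold units already produce the functions $\epsilon^{-1/2}1_{[0,\epsilon)}$, which have no $L^2$-convergent subsequence as $\epsilon\to0$. Stability avoids this difficulty.

Let $V$ be $L^2$ of the Euclidean ball in $\mathbb R^d$, $d\ge2$. Let $C_n$ consist of all sums of $n$ ridge functions $g_k(\gamma_k'x)$, with arbitrary directions and locally square integrable profiles. These cones contain the single hidden layer networks with $n$ units, for all such activation functions and all weights. They are consistent and satisfy $C_n+C_m=C_{n+m}$, so they are stable.

Maiorov (1999) proved that $e_n(K)\asymp n^{-s/(d-1)}$ when $K$ is the unit ball of the Sobolev space $W_2^s$. The gauge of this ball has type $2$. By Theorem 2, for $b>3/2$, almost every $f\in K$ has
$$\operatorname{dist}(f,C_n)\ge n^{-s/(d-1)}(\log n)^{-b}\quad\text{for all large }n .$$
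Maiorov, Meir and Ratsaby (1999) give related lower bounds under one particular measure.

If $e_m(U)<1/2$ held for some $m$, iteration would give $e_{km}(U)\le2^{-k}$, contradicting Maiorov's lower bound. So Theorem 1(a) shows that $\mathcal A(r)$ is shy in $V$ for every rate. In both statements, one exceptional set serves all of these activation functions at once.

## 5. COMPLEMENTS

### 5.a. Comparing Techniques

It is conjectured in [S, §5.e(3)] that, for generic pairs of techniques, each approximates some target that the other does not. No notion of genericity is fixed there. For generic linear position, the conjecture holds in a strong form, which parallels von Neumann's theorem on operator ranges (see Fillmore and Williams 1971).

**Lemma 9.** *For two compactly generated techniques and any rate $r$, the invertible operators $\Lambda$ with $\mathcal T_1(r)\cap\Lambda\mathcal T_2(r)=\{0\}$ form a residual subset of the invertible operators, in the operator norm.*

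*Proof:* The sets $\{f\in MU:\operatorname{dist}(f,C_n)\le Mr_n\text{ for all }n\}$ are compact. So $\mathcal T_1(r)\setminus\{0\}$ and $\mathcal T_2(r)\setminus\{0\}$ are σ-compact. It therefore suffices to show that the open set $\{\Lambda:\Lambda E\cap F=\emptyset\}$ is dense whenever $E$ and $F$ are compact and omit $0$.

Fix $\Lambda$, and choose functionals $a_1,\dots,a_m$ with no common zero on $E$. The span of $F\cup\Lambda E$ is σ-compact, so it has infinite codimension. Choose $y_1,\dots,y_m$ linearly independent modulo this span. For every $\epsilon\ne0$, the operator $\Lambda+\epsilon\sum_ia_i(\cdot)y_i$ maps $E$ outside the span. ∎

The technique $(\Lambda C_{2,n})$ has approximable class $\Lambda\mathcal T_2(r)$. Suppose that both techniques are also nested and consistent, and let $r'$ be any faster rate. For generic $\Lambda$, each member of the pair then attains $r'$ on a dense set of targets where the other fails to attain $r$.

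### 5.b. Comparing Rates

A finer way to distinguish $\mathcal T(r)$ from $\mathcal T(r')$ is requested in [S, §5.b]. For a series and a non-increasing rate $r$, the class $\mathcal T(r)$ is spanned by the model
$$K=\{f\in U:\operatorname{dist}(f,C_n)\le r_n\text{ for all }n\}.$$
There is a $v\in C_{n+1}$ with $\|v\|=\operatorname{dist}(v,C_n)=\min(1,r_n)$, and it belongs to $K$. So $w_n\ge r_n$ for large $n$. By Theorem 2(a), $\mathcal T(r')$ is shy in $K$ whenever $r_n\ne O(r'_n)$.

### 5.c. Densities

A relative shyness result for convex sets of densities is conjectured in [S, §5.e(6)]. For consistent, compactly generated cones, Theorem 1(a) proves it for exactly those closed convex sets having a bounded subset that is not totally bounded. The set of all probability densities in $L^1(\mathbb R^d)$ is one example.

### 5.d. What Remains Open

Theorem 3 does not decide what happens when $b$ equals the critical exponent. For series on the Lipschitz ball, it gives only $3/2\le b_{\rm series}\le2$. The extremal techniques of Lemma 7 are built for the purpose, so a particular technique may lose a smaller power of the logarithm.

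## 6. CONCLUSIONS

For a stable technique in a closed convex model, either one rate serves every target, or every rate is confined to a shy set. For nested cones in a bounded model, the benchmark $w_n$ bounds the error of almost every target from below, up to a power of a logarithm.

A dimension independent power of $n$ can be attained on a dense class of targets. For series in high dimensions, however, such a class is shy even within the Lipschitz functions of bounded causal efficacy. In that model, the curse of dimensionality is the typical case.

## REFERENCES

Almira, J. M. and T. Oikhberg (2012a). Approximation schemes satisfying Shapiro's theorem. *J. Approx. Theory* 164.

Almira, J. M. and T. Oikhberg (2012b). Shapiro's theorem for subspaces. *J. Math. Anal. Appl.* 388.

Anderson, R. M. and W. R. Zame (2001). Genericity with infinitely many parameters. *Advances in Theoretical Economics* 1.

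Augé, J.-M. (2012). Orbits of linear operators and Banach space geometry. *Studia Math.* 212.

Ball, K. (1991). The plank problem for symmetric bodies. *Invent. Math.* 104.

Christensen, J. P. R. (1972). On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.* 13.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation.* Springer.

Fillmore, P. A. and J. P. Williams (1971). On operator ranges. *Adv. Math.* 7.

Fraysse, A. (2009). Why minimax is not that pessimistic. arXiv:0902.3311.

Grohs, P., A. Klotz and F. Voigtlaender (2023). Phase transitions in rate distortion theory and deep learning. *Found. Comput. Math.* 23.

Hunt, B. R., T. Sauer and J. A. Yorke (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27.

Maiorov, V. E. (1999). On best approximation by ridge functions. *J. Approx. Theory* 99.

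Maiorov, V., R. Meir and J. Ratsaby (1999). On the approximation of functional classes equipped with a uniform measure using ridge functions. *J. Approx. Theory* 99.

Matt, H., E. Riegler and F. Voigtlaender (2026). Maximally spread out measures and implications for phase transitions in approximation theory. arXiv:2608.30549.

Milman, V. D. and G. Schechtman (1986). *Asymptotic Theory of Finite Dimensional Normed Spaces.* Lecture Notes in Math. 1200, Springer.

Pisier, G. (1980). Un théorème sur les opérateurs linéaires entre espaces de Banach qui se factorisent par un espace de Hilbert. *Ann. Sci. École Norm. Sup.* 13.

Stinchcombe, M. B. (2001). The gap between probability and prevalence: loneliness in vector spaces. *Proc. Amer. Math. Soc.* 129.

[S] Stinchcombe, M. B. Causal efficacy and the curse of dimensionality. Manuscript.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
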